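# Storage Functions for Nonlinear Roesser Systems: An Exact Converse in 2-D and the Loss in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a gain bound for a nonlinear multidimensional system can be certified by storage functions of Roesser type. In 1-D, this is always possible by Willems' converse theorem. We prove that it is also always possible in 2-D, for arbitrary nonlinearities and supply rates, if the state may be enlarged. In three or more dimensions the converse fails, whatever the realization and the form of the storage functions. For nonlinear convolutions with kernel size $k$ in each of $d$ directions, the worst-case ratio of certifiable to true gain has order exactly $k^{(d-2)/2}$, both for the $\ell_2$ gain and for the Lipschitz constant. For the $\ell_2$ gain in 3-D, it equals $\sqrt{k}$. Our upper bounds construct the storage one direction at a time, as is done for dissipative convolutional layers, and our lower bounds use ReLU networks. We also characterize all finite feedforward architectures on which the converse holds.

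## 1 Introduction

Images, videos and repetitive processes are signals with several independent variables. A standard model for systems acting on them is that of Roesser (1975), which carries one state along each direction. Gain bounds are commonly proved by attaching a nonnegative storage function to each state and checking a local dissipation inequality. This approach is used in nonlinear control (Pakshin et al., 2016), in Lipschitz constant estimation for convolutional neural networks (CNNs) (Gramlich et al., 2023), and in the design of Lipschitz-bounded CNNs (Pauli et al., 2024).

In 1-D, the approach loses nothing, because every input-output dissipative system has a storage function (Willems, 1972). In several dimensions, the converse is understood for linear systems with quadratic storage. A given stable 2-D realization may have no block-diagonal Lyapunov matrix (Anderson et al., 1986). However, every contractive 2-D transfer function has some contractive realization (Agler, 1990); see also Kummert (1989), Ball et al. (2005) and Knese (2021). This fails in 3-D (Parrott, 1970; Varopoulos, 1974), although for scalar filters the loss is at most polylogarithmic in the kernel size (Hartz, 2025).

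Two other converse results are related. Pillai and Willems (2002) treat linear partial differential equations in any dimension, but do not require causal, nonnegative storage. Yeganefar et al. (2013) treat nonlinear 2-D systems, but study internal stability. To our knowledge, it has remained open whether Willems' theorem extends to nonlinear Roesser systems and, if not, how much is lost.

We answer both questions using the main idea of LipKernel (Pauli et al., 2024). That work writes a convolution as a triangular Roesser system and solves its Lyapunov inequality direction by direction, using Gramians of nilpotent shift matrices. It then joins layers through telescoping supply rates. We apply this scheme to a given nonlinear operator. Two directions can be treated without loss using Willems' available storage, and each further direction is treated by a Gramian, at a cost that we show to be unavoidable. Table 1 summarizes the result.

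**Table 1.** Worst-case ratio of certifiable to true gain for kernel size $k\times\dots\times k$.

| Dimension | $\ell_2$ gain | Lipschitz constant |
|---|---|---|
| $d=2$ | $1$ | $1$ |
| $d=3$ | $\sqrt k$ | between $\sqrt k/3$ and $\sqrt k$ |
| $d\ge4$ | between $k^{(d-2)/2}/\sqrt{d-1}$ and $k^{(d-2)/2}$ | between $k^{(d-2)/2}/d$ and $k^{(d-2)/2}$ |

Our lower bounds combine locally consistent distributions that have no global extension (Vorob'ev, 1962) with linear secret sharing (Shamir, 1979). A similar difficulty in routing a resource along a causal order arises in summoning tasks (Hayden and May, 2016). Our result on general architectures is a nonlinear counterpart of the dilation theory of Davidson (1995) for digraph algebras, in which the same kinds of cycles are the obstructions.

Section 2 formulates the problems, and Section 3 translates them into questions about flows on a graph. Section 4 constructs storage functions, and Section 5 gives the matching examples.

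**Notation:** Multi-indices $i\in\mathbb N_0^d$ are ordered componentwise. We write $e_m$ for the unit vectors, $|i|=i_1+\dots+i_d$, and $[0,r]=\{t\mid0\le t\le r\}$. Signals are zero outside $\mathbb N_0^d$. The Euclidean norm is $\|\cdot\|$, and $a_+=\max(a,0)$. For sets, $\#S$ is the cardinality and $S-T=\{i-t\mid i\in S,\ t\in T\}$. The field with a prime number $Q$ of elements is $\mathbb F_Q$.

## 2 Problem Statement and Roesser Systems

We consider operators $\mathcal L:u\mapsto y$ between vector-valued signals on $\mathbb N_0^d$, $d\ge2$. They are *causal*, meaning that $y[i]$ depends only on $u$ on $[0,i]$. We call $\mathcal L$ *convolutional* with kernel size $k=(r_1+1,\dots,r_d+1)$ if

$$y[i]=f\big(u[i-t]\mid t\in[0,r]\big)\tag{1}$$

for some function $f$. We label the directions so that $k_1\ge\dots\ge k_d$, and set

$$M=k_3k_4\cdots k_d,\qquad M=1\text{ for }d=2.$$

We study the two supplies

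$$s_i=\gamma^2\|u[i]\|^2-\|y[i]\|^2,\tag{2}$$

$$s_i=\gamma^2\|\Delta u[i]\|^2-\|\Delta y[i]\|^2,\tag{3}$$

where $\Delta u=u^a-u^b$ and $\Delta y=\mathcal L(u^a)-\mathcal L(u^b)$. The *true gain* $\rho(\mathcal L)$ is the smallest $\gamma$ for which the sum of the supply over every box $[0,N]$ is nonnegative for all inputs. It is the $\ell_2$ gain for (2) and the Lipschitz constant for (3).

### 2.1 Roesser realizations

A *realization* of $\mathcal L$ is a system

$$x_m[i+e_m]=f_m(x[i],u[i]),\quad m=1,\dots,d,\qquad y[i]=h(x[i],u[i])\tag{4}$$

that produces $y=\mathcal L(u)$ from fixed boundary values $x_m[i]=x_m^0$ at $i_m=0$. The components of $x=(x_1,\dots,x_d)$ may lie in arbitrary sets.

*Storage functions* are nonnegative real functions $V_m$ of $x_m$ in case (2), or of $(x_m^a,x_m^b)$ in case (3), that vanish at the boundary values and satisfy

$$\sum_{m=1}^d\big(V_m[i+e_m]-V_m[i]\big)\le s_i\tag{5}$$

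along all trajectories. Here $V_m[i]$ is the value of $V_m$ at index $i$. Block-diagonal linear matrix inequalities correspond to the choice $V_m=\Delta x_m^\top P_m\Delta x_m$.

The *certifiable gain* $\gamma^\star(\mathcal L)$ is the infimum of all $\gamma$ for which some realization has storage functions. Summing (5) over boxes gives $\gamma^\star\ge\rho$.

### 2.2 Problem statement

**Problem 1.** Decide for which $d$ every causal operator satisfies $\gamma^\star(\mathcal L)=\rho(\mathcal L)$.

**Problem 2.** Determine the supremum of $\gamma^\star(\mathcal L)/\rho(\mathcal L)$ over all operators (1) with kernel size $k$ and $0<\rho(\mathcal L)<\infty$.

We denote this supremum by $\Gamma_0(k)$ for the supply (2) and by $\Gamma_\Delta(k)$ for the supply (3).

## 3 Dissipation Analysis of Roesser Systems

Subsection 3.1 defines dissipativity on a graph, and Subsection 3.2 relates it to (4). Subsection 3.3 derives the inequality behind all of our lower bounds.

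### 3.1 Supply fields

Let $G$ be a finite directed acyclic graph, or the grid $\mathbb N_0^d$ with edges $i\to i+e_m$. We write $h\le i$ if $h=i$ or a path leads from $h$ to $i$. The *past* of $i$ is $\{h\mid h\le i\}$. A *lower set* contains the past of each of its elements.

Each node has an input $w_i$ that ranges freely over some nonempty set. A *supply field* is a family of real functions $s_i(w)$, each depending only on the inputs in the past of $i$. Examples are (2) with $w_i=u[i]$, and (3) with $w_i=(u^a[i],u^b[i])$.

**Definition 3.** A supply field is *dissipative* if $\sum_{i\in\Omega}s_i(w)\ge0$ for all $w$ and all finite lower sets $\Omega$. A *storage* for it assigns to each edge $i\to j$ a function $V_{ij}(w)\ge0$, depending only on the inputs in the past of $i$, such that

$$\sum_{j:\,i\to j}V_{ij}-\sum_{h:\,h\to i}V_{hi}\le s_i\quad\text{for all }i\text{ and }w.\tag{6}$$

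No edge enters a lower set, so summing (6) gives

$$\sum_{\text{edges }e\text{ leaving }\Omega}V_e\le\sum_{i\in\Omega}s_i.\tag{7}$$

Dissipativity is therefore necessary for a storage to exist. The difficulty in the converse is that each node must divide its energy among its outgoing edges using its own past only.

**Lemma 4.** Let $\mathcal L$ have Lipschitz constant $\rho$. If the outputs on a finite set $O$ depend only on the inputs on a finite set $I$, then

$$\sum_{i\in O}\|\Delta y[i]\|^2\le\rho^2\sum_{i\in I}\|\Delta u[i]\|^2.$$

The same holds for the $\ell_2$ gain with $u^b=0$.

*Proof.* Replace $u^a$ by $u^b$ outside $I$. This does not change the outputs on $O$. Now apply the gain bound on a box containing $O$ and $I$. ∎

Taking $O=I=\Omega$ shows that (2) and (3) are dissipative for $\gamma\ge\rho(\mathcal L)$.

### 3.2 State space representation

**Lemma 5.** A causal operator has a realization with storage functions for (2) or (3) if and only if the corresponding supply field has a storage.

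*Proof.* By induction, $x_m[i+e_m]$ in (4) depends only on $u$ on $[0,i]$. Hence (5) yields the storage $V_{i,i+e_m}=V_m[i+e_m]$.

Conversely, let $x_m^0$ be the empty array, and let $x_m[i+e_m]$ be the restriction of $u$ to $[0,i]$. The boxes $[0,i-e_m]$ with $i_m>0$ cover $[0,i]\setminus\{i\}$. Thus $x[i]$ and $u[i]$ determine $i$, the next states and $y[i]$, which defines a realization. In it, $V_{i,i+e_m}$ is a function of the state or pair of states on that edge. With $V_m=0$ at the boundary values, (6) becomes (5). ∎

### 3.3 An averaging bound

If a demand for energy cannot be predicted on any of the edges that serve it, those edges must carry enough energy on average to meet it.

**Lemma 6.** Let $s$ have a storage, and let $\Omega$ be a finite lower set. Let $H_1,\dots,H_n$ be disjoint finite sets outside $\Omega$ such that every edge entering an $H_j$ starts in $\Omega$. Let $w$ be a random input with finitely many values, and let $E_1,\dots,E_n$ be events of positive probability. Suppose that

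1. $\sum_{i\in H_j}s_i\le-\delta$ on $E_j$;
2. for every edge $h\to i$ entering $H_j$, the event $E_j$ is independent of the inputs in the past of $h$.

Then $n\delta\le\mathbb E\sum_{i\in\Omega}s_i$.

*Proof.* Summing (6) over $H_j$ shows that, on $E_j$, the edges entering $H_j$ carry at least $\delta$ in total. For each such edge $e$, independence gives $\mathbb E[V_e\mid E_j]=\mathbb EV_e$. Their expected total is therefore at least $\delta$. These edge sets are disjoint for different $j$, and all of their edges leave $\Omega$. Taking expectations in (7) finishes the proof. ∎

**Example 7.** Let $d=3$. Consider the linear convolution with three input channels and the outputs

$$y_{mn}[i]=u_m[i-e_n]-u_n[i-e_m],\qquad1\le m<n\le3.$$

For each $j\in\mathbb Z^3$, it maps the three numbers $\xi_m=u_m[j+e_m]$ to their three differences. Since $\sum_{m<n}(\xi_m-\xi_n)^2\le3\sum_m\xi_m^2$, we have $\rho\le\sqrt3$.

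Now let the values $u_m[e_m]=\xi_m$ be independent uniform signs, with all other inputs zero. In case (3), take $u^b=0$. Apply Lemma 6 with $\Omega=\{0,e_1,e_2,e_3\}$, the sets $\{e_m+e_n\}$, the events $\xi_m\ne\xi_n$, and $\delta=4$. This gives $12\le3\gamma^2$, so $\gamma^\star\ge2$. Non-quadratic storage thus cannot repair the 3-D converse even for linear systems.

## 4 Synthesis of Storage Functions

We first treat 2-D systems. We then add further directions by means of Gramians, and finally turn to general graphs.

### 4.1 2-D systems

We regard the first $a$ columns of the grid as a 1-D system that evolves row by row. The vertical storage of a column is the increase in available storage caused by adding that column. The horizontal storage is what remains of the energy balance in the current row.

**Theorem 8.** A supply field on $\mathbb N_0^2$ has a storage if and only if it is dissipative.

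*Proof.* Necessity follows from (7). For sufficiency, let $R(a,b)=\{i\mid i_1<a,\ i_2<b\}$ and fix $w$. Call $(w',\Omega)$ *admissible* for $(a,b)$ if $w'=w$ on $R(a,b)$ and $\Omega$ is a finite lower set with

$$R(a,b)\subseteq\Omega\subseteq\{i\mid i_1<a\}.$$

Define

$$A(a,b)=\sup_{(w',\Omega)\text{ admissible}}\ -\sum_{i\in\Omega\setminus R(a,b)}s_i(w').\tag{8}$$

This depends only on $w$ on $R(a,b)$. The choice $\Omega=R(a,b)$ and dissipativity give

$$0\le A(a,b)\le\sum_{i\in R(a,b)}s_i(w).$$

In particular, $A$ is finite and vanishes if $a=0$ or $b=0$. On the edges entering $(a,b)$, set

$$\begin{aligned}V_2[a,b]&=A(a+1,b)-A(a,b),\\ V_1[a,b]&=A(a,b)-A(a,b+1)+\sum_{j<a}s_{(j,b)}.\end{aligned}\tag{9}$$

Then $V_1[0,b]=V_2[a,0]=0$. The outgoing values $V_1[a+1,b]$ and $V_2[a,b+1]$ depend only on $R(a+1,b+1)$, which is the past of $(a,b)$. Substitution gives

$$V_1[a+1,b]-V_1[a,b]+V_2[a,b+1]-V_2[a,b]=s_{(a,b)}.$$

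It remains to prove nonnegativity.

A pair admissible for $(a,b+1)$ is also admissible for $(a,b)$. Its objective in (8) changes by $-\sum_{j<a}s_{(j,b)}(w')$, which equals $-\sum_{j<a}s_{(j,b)}(w)$ by causality. Taking suprema gives $V_1[a,b]\ge0$.

Next, let $(w',\Omega)$ be admissible for $(a,b)$. Let $w''$ equal $w'$ on $\{i_1<a\}$ and $w$ elsewhere, and put $\Omega''=\Omega\cup R(a+1,b)$. This pair is admissible for $(a+1,b)$, and

$$\Omega''\setminus R(a+1,b)=\Omega\setminus R(a,b).$$

On this set, $s_i(w'')=s_i(w')$ by causality. The objectives agree, so $V_2[a,b]\ge0$. ∎

By Lemmas 4 and 5, every causal 2-D operator of finite gain has storage functions at $\gamma=\rho(\mathcal L)$. Example 7 extends to every $d\ge3$ by acting on each 3-D slice separately. This solves Problem 1: **the converse holds in 2-D and in no higher dimension.**

The realization in Lemma 5 stores the whole past. For convolutional operators, a finite window suffices at an arbitrarily small cost.

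**Corollary 9.** Let $d=2$, let $\mathcal L$ in (1) have true gain $\rho$, and let $N\ge1$. For $\gamma^2=(1+r_1/N)\rho^2$, there is a storage whose values on the edges leaving $i$ depend only on the inputs in the window $i-[0,(N+r_1-1,r_2)]$.

*Proof.* We treat (3); for (2), put $u^b=0$. For each integer $a>-N$, define

$$s_i^{(a)}=\rho^2\|\Delta u[i]\|^2\,\mathbf1_{\{a-r_1\le i_1<a+N\}}-\|\Delta y[i]\|^2\,\mathbf1_{\{a\le i_1<a+N\}}.$$

This field is dissipative by Lemma 4, so it has the storage (9). By (7), that storage vanishes on edges leaving columns $i_1<a-r_1$. We also set it to zero on edges leaving columns $i_1\ge a+N$. This preserves (6), since the supply there is zero.

The objective in (8) now involves only inputs in columns at least $a-r_1$ and rows at least $b-r_2$. A nonzero value leaving $i$ requires $a>i_1-N$, so by (9) it depends only on the stated window. Finally, $\frac1N\sum_as^{(a)}$ equals (3) with the stated $\gamma$. The same combination of the storages, which is a finite sum on each edge, proves the claim. ∎

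### 4.2 $d$-D convolutional operators

We split the operator into layers. The first $d-2$ layers are shift registers that collect the inputs along directions $3,\dots,d$. The last layer acts separately in each 2-D plane.

**Theorem 10.** Every operator (1) with true gain $\rho$ has storage functions at $\gamma=\sqrt M\rho$.

*Proof.* Again we treat (3). Let $q_2[i]=\|\Delta u[i]\|^2$. For $m=3,\dots,d$, define

$$q_m[i]=\frac1{k_m}\sum_{t=0}^{r_m}q_{m-1}[i-te_m],\qquad V_m[i]=\frac{\gamma^2}{k_m}\sum_{t=1}^{r_m}(k_m-t)\,q_{m-1}[i-te_m].$$

Each $V_m$ is nonnegative and vanishes at $i_m=0$. Moreover, $V_m[i+e_m]$ depends only on the past of $i$, and

$$V_m[i+e_m]-V_m[i]=\gamma^2\big(q_{m-1}[i]-q_m[i]\big).\tag{10}$$

Now fix $(i_3,\dots,i_d)$. In the resulting plane, let the input at $(i_1,i_2)$ consist of all pairs $(u^a[i-t],u^b[i-t])$ with $t\in[0,r]$ and $t_1=t_2=0$. Then

$$\tilde s_i=\gamma^2q_d[i]-\|\Delta y[i]\|^2=\rho^2\sum_{t\in[0,r],\ t_1=t_2=0}\|\Delta u[i-t]\|^2-\|\Delta y[i]\|^2$$

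is a 2-D supply field, and it is dissipative by Lemma 4. Theorem 8 provides $V_1$ and $V_2$ for it. When we add (10) for $m=3,\dots,d$, the terms $q_3,\dots,q_d$ cancel, leaving (5). Lemma 5 gives the realization. ∎

The weights $k_m-t$ are the diagonal entries of the Gramian $\sum_j(J^\top)^jJ^j$ of the nilpotent $r_m\times r_m$ shift matrix $J$. The proof does not use shift invariance, so it covers any causal network with stride one and receptive field $k$.

### 4.3 General feedforward architectures

Let $G$ now be finite, and let $\widehat G$ be its partial order with a new least element $\bot$ and a new greatest element $\top$. A *crown* consists of distinct elements $a_1,\dots,a_n,b_1,\dots,b_n$, $n\ge3$, whose only comparabilities are $a_j<b_j$ and $a_{j+1}<b_j$. Indices are taken modulo $n$.

**Lemma 11** (Kelly and Rival, 1974)**.** A finite lattice has no crown if and only if its elements can be removed one at a time so that a sublattice remains at every step.

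We use the following consequence. A crown-free lattice with at least three elements has an element $v\ne\bot,\top$ with exactly one lower cover and one upper cover. Indeed, a removable element has at most one cover of each kind, since it would otherwise be the meet or join of two other elements. If the removable element is $\bot$ or $\top$, we remove it and apply induction, the base case being the three-element chain.

**Theorem 12.** For a finite directed acyclic graph $G$, the following are equivalent.

1. Every dissipative supply field on $G$ has a storage.
2. Every dissipative supply field (2) of a linear causal map on $G$ has a storage.
3. $\widehat G$ is a lattice without a crown.

*Proof.* Clearly 1 implies 2.

*3 implies 1.* We may allow values $V_{ij}$ for all pairs $i<j$, since each can be routed along a path. We use induction on the number of nodes, the empty graph being trivial. Choose $v$ as above, with covers $v^-<v<v^+$, and put

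$$\alpha=\sup_{w_v}(-s_v)_+.$$

This depends only on the past of $v^-$. Dissipativity gives $\alpha\le\sum_{i<v}s_i$, so $\alpha$ is finite, and it vanishes if $v^-=\bot$. Set

$$V_{v^-v}=\alpha,\qquad V_{vv^+}=\alpha+s_v\ge0.$$

Here and below, terms attached to $\bot$ or $\top$ are omitted. Then (6) holds at $v$.

Remove $v$, and append $w_v$ to the input of $v^+$. Define

$$s'_{v^-}=s_{v^-}-\alpha,\qquad s'_{v^+}=s_{v^+}+\alpha+s_v,$$

and $s_i'=s_i$ otherwise. Every $i>v$ satisfies $i\ge v^+$, so $s'$ is a supply field. To see that it is dissipative, let $\Omega$ be a lower set of the reduced order.

- If $v^+\in\Omega$, then $\sum_\Omega s'=\sum_{\Omega\cup\{v\}}s\ge0$.
- If $v^+,v^-\notin\Omega$, then $\sum_\Omega s'=\sum_\Omega s\ge0$.
- If $v^-\in\Omega$ and $v^+\notin\Omega$, both $\Omega$ and $\Omega\cup\{v\}$ are lower sets of $G$. Since $\sum_\Omega s$ does not depend on $w_v$, it is at least $\alpha$. Hence $\sum_\Omega s'\ge0$.

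The order $\widehat G\setminus\{v\}$ is a crown-free lattice, so $s'$ has a storage by induction. Adding the two values above gives a storage for $s$.

*2 implies 3.* Suppose that 3 fails. If $\widehat G$ is not a lattice, take $a_1,a_2$ with distinct minimal common upper bounds $b_1,b_2$, and let $n=2$. Otherwise take a crown. Define

$$H_j=\{i\mid a_j\le i,\ a_{j+1}\le i,\ i\le b_j\}.$$

No element of $H_j$ lies below $b_l$ for $l\ne j$. This follows from minimality when $n=2$, and from the definition of a crown otherwise. Consequently, the $H_j$ are disjoint, and

$$\Omega=\{i\mid i\le b_j\text{ for some }j\}\setminus\bigcup_jH_j$$

is a lower set in which every edge entering an $H_j$ starts. The past of the start of such an edge misses $a_j$ or $a_{j+1}$.

Choose signs $\sigma_j$ with product $-1$. Place a scalar input $\xi_j$ at $a_j$ and the output $\xi_j+\sigma_j\xi_{j+1}$ at $b_j$. We have

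$$\sum_j(\xi_j+\sigma_j\xi_{j+1})^2=4\sum_j\xi_j^2-\sum_j(\xi_j-\sigma_j\xi_{j+1})^2.$$

The last sum is positive definite, so this map has gain $\rho<2$. Setting the inputs outside a lower set to zero shows that (2) is dissipative for $\gamma=\rho$. However, Lemma 6 with independent uniform signs $\xi_j$, the events $\xi_j=\sigma_j\xi_{j+1}$, and $\delta=4$ shows that a storage requires $\gamma\ge2$. ∎

## 5 Worst-Case Examples

We now address Problem 2. After introducing two tools, we treat the $\ell_2$ gain in Subsection 5.2 and the Lipschitz constant in Subsection 5.3. All examples have one output channel and two input channels $u=(v,z)$. The channel $v$ carries energy, and $z$ decides where that energy is demanded.

### 5.1 Equations and gates

**Lemma 13.** Given $n$ linear forms over $\mathbb F_Q$ with $Q>2^n$, one can choose right-hand sides such that every solvable subsystem of the resulting equations has linearly independent forms.

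*Proof.* For each dependent subfamily, fix a nontrivial linear relation. Solvability of that subsystem confines the vector of right-hand sides to a hyperplane of $\mathbb F_Q^n$. Fewer than $Q$ hyperplanes cannot cover this space. ∎

For a finite nonempty set $Z$ of integer vectors and $\lambda>0$, define the gate

$$g_Z(z)=\max_{\zeta\in Z}\big(1-2\|z/\lambda-\zeta\|_\infty\big)_+.\tag{11}$$

It takes values in $[0,1]$, equals $1$ on $\lambda Z$, and is $(2/\lambda)$-Lipschitz. It is positive only if $z/\lambda$ rounds to an element of $Z$.

The operators below are finite combinations of maxima and minima of affine functions of a window. Each is therefore computed exactly by a convolution followed by ReLU layers with kernel size one.

### 5.2 The $\ell_2$ gain

Let

$$\kappa=\max_n\#\{t\in[0,r]\mid t_1=0,\ |t|=n\}.\tag{12}$$

The $k_2M$ points with $t_1=0$ lie on at most $(d-1)k_2$ levels, so $\kappa\ge M/(d-1)$. If $r_2\ge r_3+\dots+r_d$, the level $n=r_2$ gives $\kappa=M$. This condition always holds for $d=3$.

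**Theorem 14.** We have $\sqrt\kappa\le\Gamma_0(k)\le\sqrt M$. In particular, for $d=3$,

$$\Gamma_0(k)=\sqrt{\min(k_1,k_2,k_3)}.$$

*Proof.* The upper bound is Theorem 10. For the lower bound we may assume $\kappa>1$, so that a maximizer $n$ in (12) is positive. Let $T=\{t\in[0,r]\mid|t|=n\}$. For every $m$, at least $\kappa$ elements of $T$ have $t_m=0$. Indeed, the injection

$$(0,t_2,\dots,t_d)\mapsto(t_2,\dots,t_m,0,t_{m+1},\dots,t_d)$$

stays in $[0,r]$, because the kernel sizes are decreasing.

*Construction.* For large $N$, let

$$\mathcal J=\{j\in\mathbb N_0^d\mid|j|=N\},\qquad\mathcal A=\{p\ge r\mid|p|=N+n\}.$$

Then $\mathcal A-T\subseteq\mathcal J$. Choose a prime $Q>\max(\#T,2^{\kappa\#\mathcal A})$ and distinct elements $\alpha_t\in\mathbb F_Q$, $t\in T$. Introduce variables $\zeta_j\in\mathbb F_Q$, $j\in\mathcal J$. To each $p\in\mathcal A$, assign the system

$$E_p:\qquad\sum_{t\in T}\alpha_t^\nu\zeta_{p-t}=c_{p,\nu},\qquad\nu=0,\dots,\kappa-1,$$

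with right-hand sides from Lemma 13.

Fix an injective code $\phi$ from $\mathcal J\times\mathbb F_Q$ to the positive integers. Let $Z$ consist of all vectors $(\phi(p-t,\zeta_{p-t}))_{t\in T}$ for which $p\in\mathcal A$ and $\zeta$ solves $E_p$. Define

$$y[i]=\sqrt\kappa\,\min\Big\{g_Z\big((z[i-t])_{t\in T}\big),\ \min_{t\in T}v[i-t]_+\Big\}.\tag{13}$$

*True gain.* Fix any input, and call $i$ *open* if its gate is positive. The values $z[i-t]$ then decode to labels $p-t$ for a unique $p\in\mathcal A$. We call $i-p$ the offset of $i$.

Let $S$ be a finite set of open indices, and let $S_o$ contain those with offset $o$. The values decoded at the positions $j+o$ solve all systems $E_{i-o}$, $i\in S_o$, simultaneously. These are $\kappa\#S_o$ equations in $\#(S_o-T)$ variables, and they are independent by Lemma 13. Hence $\kappa\#S_o\le\#(S_o-T)$.

A position $j'\in S_o-T$ has label $j'-o$, so it determines $o$. The sets $S_o-T$ are therefore disjoint, and

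$$\kappa\,\#S\le\#(S-T).\tag{14}$$

For a box $\Omega$ and $\tau>0$, apply (14) to $S=\{i\in\Omega\mid y[i]^2>\kappa\tau\}$. By (13), $S-T\subseteq\{j\in\Omega\mid v[j]^2>\tau\}$. Integrating over $\tau$ gives $\sum_\Omega y[i]^2\le\sum_\Omega v[i]^2$. Thus $\rho\le1$.

*Certifiable gain.* Choose $\zeta$ uniformly. Set $v[j]=1$ and $z[j]=\lambda\phi(j,\zeta_j)$ on $\mathcal J$, with zero input elsewhere. On the event $E_p$, we have $s_p=-\kappa$.

The past of $p-e_m$ misses every $p-t$ with $t_m=0$, and thus at least $\kappa$ variables of $E_p$. Any $\kappa$ columns of the Vandermonde matrix $(\alpha_t^\nu)$ are independent. Given the inputs in that past, $E_p$ therefore always has probability $Q^{-\kappa}$, so it is independent of them.

Lemma 6 with $\Omega=\{i\mid|i|<N+n\}$ and the sets $\{p\}$, $p\in\mathcal A$, yields

$$\kappa\,\#\mathcal A\le\gamma^2\,\#\mathcal J\,\big(1+\lambda^2\max\phi^2\big).$$

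Finally,

$$\frac{\#\mathcal A}{\#\mathcal J}=\binom{N+n-|r|+d-1}{d-1}\Big/\binom{N+d-1}{d-1}\longrightarrow1\qquad(N\to\infty).$$

Letting first $\lambda\to0$ and then $N\to\infty$ proves $\Gamma_0(k)^2\ge\kappa$. ∎

### 5.3 The Lipschitz constant

The operator (13) has a large Lipschitz constant, so the incremental case needs a different example.

**Theorem 15.** We have $\sqrt M/d\le\Gamma_\Delta(k)\le\sqrt M$.

*Proof.* The upper bound is Theorem 10. For the lower bound, we may assume $k_2\ge2$. We may also shrink the kernel so that $k_1=k_2$, which leaves $M$ unchanged. Put $q=|r|$, so that $q+1\le dk_2$. Let $\mathcal A=\{p\in[0,r]\mid|p|=n\}$ be a largest level of the box, with $n\ge1$. There are $q+1$ levels, so

$$\#\mathcal A\ge\frac{k_2^2M}{q+1}.\tag{15}$$

*Construction.* Introduce $q$ variables $\zeta_{m,t}\in\mathbb F_Q$, $1\le t\le r_m$, with a prime $Q>2^{\#\mathcal A}$. For $p\in\mathcal A$, consider the equation

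$$E_p:\qquad\sum_{m:\,p_m>0}\zeta_{m,p_m}=c_p.$$

By Lemma 13, we can choose the $c_p$ so that no assignment satisfies more than $q$ of these equations. Let $Z_p$ be the set of solutions $(\zeta_{m,p_m})_{m:p_m>0}$ of $E_p$, with entries represented in $\{0,\dots,Q-1\}$. With $\lambda=2\sqrt{d\,\#\mathcal A}$, define

$$g_p[j]=g_{Z_p}\big((z[j+p_me_m])_{m:p_m>0}\big),$$

$$y[i]=\max_{p\in\mathcal A}\min\big\{v[i-p]_+,\ g_p[i-p]\big\}.\tag{16}$$

All inputs used in (16) lie in $i-[0,r]$.

*True gain.* First vary $v$ with $z$ fixed. For each $j$, rounding shows that at most $q$ of the gates $g_p[j]$ are positive. Since

$$|\Delta y[i]|^2\le\sum_{p:\,g_p[i-p]>0}|\Delta v[i-p]|^2,$$

we obtain $\|\Delta y\|\le\sqrt q\,\|\Delta v\|$ on every box.

Next vary $z$ with $v$ fixed. By (11),

$$\|\Delta y\|^2\le\frac{4d\,\#\mathcal A}{\lambda^2}\|\Delta z\|^2=\|\Delta z\|^2.$$

The triangle and Cauchy–Schwarz inequalities now give $\rho^2\le q+1$.

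*Certifiable gain.* Choose $\zeta$ uniformly. In both inputs, set $z[te_m]=\lambda\zeta_{m,t}$ for $1\le t\le r_m$. Set $v^a[0]=1$, and let all remaining input values be zero. Then $y^b=0$, and $y^a[p]=1$ on $E_p$.

If $p_m>0$, the past of $p-e_m$ misses $p_me_m$. Hence $E_p$ is independent of the inputs in that past. Lemma 6 with $\Omega=\{i\mid|i|<n\}$, the sets $\{p\}$, and $\delta=1$ gives $\gamma^2\ge\#\mathcal A$. By (15),

$$\frac{(\gamma^\star)^2}{\rho^2}\ge\frac{\#\mathcal A}{q+1}\ge\frac{k_2^2M}{(q+1)^2}\ge\frac M{d^2}.\qquad∎$$

Without a bound on the kernel size, storage functions may fail to certify any finite gain.

**Corollary 16.** For every $d\ge3$, there is a causal 1-Lipschitz operator, given as a uniform limit of ReLU CNNs, such that no realization has storage functions for (3) at any finite $\gamma$.

*Proof.* For $j\ge1$, choose an operator $\mathcal L_j$ of the form (16) with Lipschitz bound $\rho_j=\sqrt{q_j+1}$ and $\#\mathcal A_j\ge16^j\rho_j^2$. Its outputs lie in $[0,1]$. The series

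$$\mathcal L=\sum_{j\ge1}2^{-j}\rho_j^{-1}\mathcal L_j$$

therefore converges uniformly and is 1-Lipschitz. On the random inputs used for $\mathcal L_j$, it has $y^b=0$, and $y^a[p]\ge2^{-j}/\rho_j$ on $E_p$. Lemma 6 gives $\gamma^2\ge4^j$ for every $j$. ∎

## 6 Conclusion

Willems' converse theorem extends to nonlinear Roesser systems in two dimensions and fails in all higher dimensions. For convolutional operators, two directions are free, and each further direction costs a factor of order the square root of its kernel size. The direction-by-direction construction is thus optimal up to a factor depending only on $d$, and exactly optimal for the $\ell_2$ gain in 3-D.

We have not determined the exact constant for Lipschitz bounds when $d\ge3$, or for the $\ell_2$ gain with general kernels when $d\ge4$. Our positive results establish existence: the storage functions use an enlarged state, need not be quadratic, and may be hard to compute.
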